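# The Order Statistics with Decreasing Residual Extropy: Attainable Patterns and a Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kayid (2024) showed that if the order statistic $X_{i:n}$ has decreasing residual extropy (DREX), then so do $X_{i+1:n}$, $X_{i:n-1}$ and $X_{i+1:n+1}$. We study how far this can be improved, for lifetimes whose density is square integrable and positive on an interval. For every finite set of order statistics, we construct a lifetime whose DREX order statistics are exactly those that Kayid's rules generate from the set. Infinite patterns obey further laws. If $N_n$ counts the DREX order statistics in a sample of size $n$, then $N_n/n$ converges to a limit $p$, and $p=1$ only for lifetimes with increasing failure rate. For $0<p<1$ we prove
$$N_n\ge pn-(1+o(1))\sqrt{p(1-p)\,n\log n}.$$
The constant is optimal, and convergence from above can be arbitrarily slow. The same results hold for increasing past extropy.

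## 1 Introduction

Throughout, a *lifetime* is a non-negative random variable $X$ whose density $f$ is square integrable, is positive almost everywhere (a.e.) on an interval, and vanishes outside that interval. We write $F$ for its distribution function and $S=1-F$ for its survival function. The words increasing and decreasing are used in the weak sense.

The extropy of Lad *et al.* [6] is $-\frac12\int f^2$. Its dynamic versions are the residual extropy of Qiu and Jia [11] and the past extropy (see [3]):
$$\mathfrak J(X;t)=-\frac1{2S^2(t)}\int_t^\infty f^2(x)\,dx,\qquad \widetilde{\mathfrak J}(X;t)=-\frac1{2F^2(t)}\int_0^t f^2(x)\,dx .$$

**Definition 1.1.** The lifetime $X$ has decreasing residual extropy (DREX) if $\mathfrak J(X;t)$ is decreasing in $t$. It has increasing past extropy (IPEX) if $\widetilde{\mathfrak J}(X;t)$ is increasing in $t$.

Takahasi [12] and Nagaraja [10] studied how the increasing failure rate (IFR) property passes from one order statistic to its neighbours. Asadi and Ebrahimi [1] obtained preservation results for residual Shannon entropy, and Toomaj *et al.* [13] showed that parallel systems preserve DREX. The closest work to ours is that of Kayid [4, Theorem 3.4], who proved
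$$X_{i:n}\text{ is DREX}\ \Longrightarrow\ X_{i+1:n},\ X_{i:n-1}\text{ and }X_{i+1:n+1}\text{ are DREX}, \tag{1.1}$$
whenever the indices make sense. He also gave a numerical example in which $X$ is DREX and $X_{1:15}$ is not.

For IFR the list (1.1) is incomplete, since $X_{i+1:n+2}$ also inherits the property when $i\le(n+3)/2$ [10]. It is natural to ask what can be added for DREX, particularly when several order statistics are known to have the property.

**Definition 1.2.** Let $N_n$ be the number of DREX variables among $X_{1:n},\dots,X_{n:n}$, and put $N_0=0$. A *profile* is a sequence that starts at $0$ and has increments in $\{0,1\}$.

The rules (1.1) say precisely that the DREX order statistics are the $N_n$ largest ones and that $(N_n)$ is a profile. The question is therefore which profiles occur. Our results concern the inequality
$$N_{n+L}-N_n\le 1+L\Big(\frac{N_n}{n}+\varepsilon\Big)\qquad\text{for all }L\ge1. \tag{1.2}$$
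For every lifetime and every $\varepsilon>0$, it holds for all large $n$. Conversely, every profile that satisfies it with $\varepsilon=0$ for all large $n$ comes from a lifetime.

The converse shows that finitely many DREX assumptions yield no DREX conclusion beyond (1.1). The direct part gives new conclusions from infinitely many assumptions. It shows that $p=\lim N_n/n$ exists, and a refinement gives the sharp lower bound in the abstract when $0<p<1$. For bounded densities we identify $p$ through a log-concavity condition. To our knowledge, the earlier work treats individual implications and does not address the joint pattern.

Section 2 collects the tools. Section 3 contains the results on residual extropy, and Section 4 transfers them to past extropy. Section 5 concludes.

## 2 Preliminaries

### 2.1 Order statistics on the survival scale

We use the quantile form of extropy (see [5]). Put $g(u)=f(S^{-1}(u))$ for $0<u<1$. Then $g>0$ a.e. and $\int_0^1g=\int f^2<\infty$. The function $1/g$ is locally integrable, because it is the derivative of $-S^{-1}$. Conversely, a positive integrable $g$ with $\int_0^1du/g<\infty$ arises from the bounded lifetime $\int_U^1dv/g(v)$, where $U$ is uniform on $(0,1)$.

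A *pair* $(a,b)$ of positive integers stands for $X_{a:n}$ with $n=a+b-1$, the $b$-th largest observation. We call the pair *good* if $X_{a:n}$ is DREX, and *bad* otherwise. Define
$$\omega(u)=u^{b-1}(1-u)^{a-1},\qquad Q(u)=\int_0^u\omega,\qquad h=\frac{g\omega}{Q},\qquad A(u)=\frac1{Q^2(u)}\int_0^u\omega^2g .$$
The survival function of $X_{a:n}$ is $Q(S(t))/Q(1)$. Hence its hazard rate is $h(S(t))$, and $\mathfrak J(X_{a:n};t)=-\frac12A(S(t))$. Moreover $A'=-\omega Q^{-3}\Delta$ a.e., where
$$\Delta(u)=2\int_0^u\omega^2g-g(u)\omega(u)Q(u)=\int_0^u\big(h(v)-h(u)\big)\,dQ^2(v). \tag{2.1}$$
Thus a pair is good if and only if $A$ is decreasing, that is, if and only if $\Delta\ge0$ a.e.

By (2.1), $\Delta(u)\ge0$ if $h$ is decreasing on $(0,u]$. Similarly, $\Delta(u)\ge\Delta(u_0)$ if $h$ is decreasing on $[u_0,u]$.

**Lemma 2.1.** *Let $\psi=u\omega/Q$, so that $h=(g/u)\psi$. Then $-(\log\psi)'\ge(a-1)/(b+1)$ on $(0,1)$, with equality in the limit $u\to0$.*

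*Proof.* We have $1/\psi(u)=\int_0^1x^{b-1}\big(\frac{1-ux}{1-u}\big)^{a-1}dx$. Therefore
$$-(\log\psi)'(u)=(a-1)\,\mathbb E\,\frac{1-Z}{(1-u)(1-uZ)}\ge(a-1)\,\mathbb E(1-Z),$$
where $Z$ has density proportional to $x^{b-1}(1-ux)^{a-1}$ on $(0,1)$. This law is stochastically smaller than the law with density $bx^{b-1}$, and tends to it as $u\to0$. Under the latter law, $\mathbb E(1-Z)=1/(b+1)$. ∎

### 2.2 Comparing two order statistics

Write $\partial=u(1-u)\frac d{du}$, and set
$$r=\frac{u(1-u)\omega}{Q}=\partial\log Q,\qquad y=-\partial\log r=r-b+(a+b)u .$$
Then $\partial y=-ry+(a+b)u(1-u)$. As $u\to0$, we have $r\to b$ and $y\to0$. Since $r=(1-u)\psi$, Lemma 2.1 gives $y\ge u$. A subscript $1$ will refer to a second pair $(a_1,b_1)$.

The next lemma is a local form of [4, Theorem 3.3]. The method goes back to [1] and to an integral inequality of Barlow and Proschan [2].

**Lemma 2.2.** *Let $(a_1,b_1)$ be good. If $\omega/\omega_1$ and $r/r_1$ are decreasing on $(0,u_1)$, then $\Delta\ge0$ a.e. on $(0,u_1)$.*

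*Proof.* Fix $u<u_1$ with $\Delta_1(u)\ge0$, that is, with $2A_1(u)\ge h_1(u)$. Since $A_1$ is decreasing,
$$\int_0^v\omega_1^2g\ge A_1(u)\int_0^v2\omega_1Q_1\qquad(v\le u).$$
On $(0,u)$, the decreasing function $(\omega/\omega_1)^2$ is a positive mixture of indicators of intervals $(0,v)$. Hence
$$\int_0^u\omega^2g\ge A_1(u)\int_0^u\frac{2\omega^2Q_1}{\omega_1}=A_1(u)\int_0^u\frac r{r_1}\,dQ^2\ge A_1(u)\frac{r(u)}{r_1(u)}Q^2(u).$$
It follows that $2A(u)\ge h_1(u)r(u)/r_1(u)=h(u)$. ∎

Globally monotone hazard ratios of order statistics are studied in [8, 10]. We need monotonicity on only part of the range.

**Lemma 2.3.**

*(a) Put $\gamma=b_1-b$ and $L=a_1+b_1-a-b$. If $(\gamma-Lu)y\ge Lu(1-u)$ on $(0,u_1)$, then $r/r_1$ is decreasing there.*

*(b) Let $0<\eta<s\le1$ and $(a+b)s-b\ge1+1/(2\eta)$. On $(0,s-\eta)$ we then have $(s-u)y\ge u(1-u)$, and $r/(s-u)$ is decreasing.*

*Proof.* (a) The equations for $y$ and $y_1$ give
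$$\partial\Big[\frac{Q_1}{r}(y-y_1)\Big]=\frac{Q_1}{r}\big[(\gamma-Lu)y-Lu(1-u)\big].$$
The bracket on the left tends to $0$ as $u\to0$. Hence $y\ge y_1$ on $(0,u_1)$, and $\partial\log(r/r_1)=y_1-y\le0$.

(b) Let $w=u(1-u)/(s-u)=-\partial\log(s-u)$. Then $\partial w=w(1-2u+w)$, and
$$\partial\Big[\frac{Q}{s-u}(y-w)\Big]=\frac{Qw}{s-u}\big[(a+b)s-b-1+2u-2w\big].$$
On $(0,s-\eta)$ we have $2w\le1/(2\eta)$, so the right side is non-negative. As before, $y\ge w$. Finally, $\partial\log(r/(s-u))=w-y\le0$. ∎

These lemmas recover (1.1). If $(a,b)=(a_1+1,b_1)$, then $\omega/\omega_1=1-u$, $\gamma=0$ and $L=-1$. If $(a,b)=(a_1,b_1-1)$, then $\omega/\omega_1=1/u$ and $\gamma=L=1$. In both cases Lemma 2.3(a) applies on $(0,1)$, because $y\ge u$. Consequently,
$$(a_1,b_1)\text{ good},\quad a\ge a_1,\quad b\le b_1\quad\Longrightarrow\quad(a,b)\text{ good}, \tag{2.2}$$
which is the iterated form of (1.1).

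### 2.3 Early ages

Consider the growth condition
$$g(u)\le C\,[u(1-u)]^{-K}\quad\text{a.e., for some }C,K\ge0. \tag{2.3}$$
It holds if $f$ is bounded. It also holds if some pair is good, because then $g\le2(\int_0^1g)/(\omega Q)$ and $Q\ge u^b(1-u)^{a-1}/b$.

For $n\ge2$, let $\rho=(b-1)/(n-1)$ be the mode of $\omega$. Then
$$\omega(u)=\omega(\rho)e^{-(n-1)D(u)},\qquad D(u)=\rho\log\frac\rho u+(1-\rho)\log\frac{1-\rho}{1-u}.$$
Pinsker's inequality states that $D(u)\ge2(u-\rho)^2$. For $0<p<1$, we write
$$\xi_n=\sqrt{p(1-p)(\log n)/n}.$$

**Lemma 2.4.** *Assume (2.3).*

*(a) Fix $\eta>0$. For all large $n$, every pair of sample size $n$ satisfies $\Delta\ge0$ a.e. on $(\rho+\eta,1)$.*

*(b) Let $b$ depend on $n$, with $b/n\to p\in(0,1)$, and fix $c>1$. For all large $n$, we have $\Delta\ge0$ a.e. on $(\rho+c\xi_n,1)$.*

*Proof.* The constants $C$ below do not depend on $n$ or $b$.

(a) We may assume $\rho+\eta<u<1$. Put $\theta=\eta^3/4$, and let $\kappa>0$ be the least integral of $g$ over a subinterval of $[0,1]$ of length $\theta$. For $v\in[\rho,\rho+\theta]$, we have $D(v)\le\theta/(1-v)\le\eta^2/2$. Thus
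$$\int_0^u\omega^2g\ge\kappa\,\omega^2(\rho)e^{-(n-1)\eta^2}.$$
On the other hand, $D(u)\ge\eta\log\frac1{1-u}-\log2$ and $u>\eta$. So (2.3) gives $g(u)\le Ce^{KD(u)/\eta}$. Since $Q\le\omega(\rho)$ and $D(u)\ge2\eta^2$, we obtain, for $n-1\ge K/\eta$,
$$g(u)\omega(u)Q(u)\le C\omega^2(\rho)e^{-2(n-1)\eta^2}.$$
The two estimates prove (a).

(b) By (a), it suffices to consider $u>\rho+c\xi_n$ in a small fixed neighbourhood of $p$, where $g$ is essentially bounded. As $x\to0$ and $n\to\infty$,
$$D(\rho+x)=(1+o(1))\frac{x^2}{2p(1-p)}. \tag{2.4}$$
Since $\omega$ decreases beyond $\rho$, this gives $\omega(u)\le\omega(\rho)n^{-c^2/2+o(1)}$. Pinsker's inequality gives $Q(1)\le C\omega(\rho)n^{-1/2}$. Hence
$$g\omega Q\le\omega^2(\rho)\,n^{-(1+c^2)/2+o(1)}.$$
On $I=[\rho,\rho+n^{-1/2}]\subset(0,u)$, we have $\omega\ge\omega(\rho)/C$ by (2.4). The Cauchy–Schwarz inequality gives $\int_Ig\ge|I|^2/\int_I(1/g)\ge1/(Cn)$. Therefore $\int_0^u\omega^2g\ge\omega^2(\rho)/(Cn)$, which dominates because $c>1$. ∎

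## 3 Results on Residual Extropy

We begin with the constraint that (1.1) does not detect.

**Theorem 3.1.** *For every lifetime and every $\varepsilon>0$, inequality (1.2) holds for all sufficiently large $n$. Consequently, $p=\lim_{n\to\infty}N_n/n$ exists.*

*Proof.* Inequality (1.2) is trivial if no pair is good, or if $N_n=n$. So we may assume (2.3) and $N_n<n$. Consider the bad pair $(a,b)=(n-N_n,N_n+1)$. We claim that (1.2) holds whenever some $\eta\in(0,\varepsilon)$ satisfies
$$n\varepsilon\ge2+\frac1{2\eta}\qquad\text{and}\qquad\Delta\ge0\text{ a.e. on }\Big(\frac{N_n}n+\varepsilon-\eta,\,1\Big). \tag{3.1}$$

Suppose that (1.2) fails for some $L$. Put $\gamma=N_{n+L}-N_n-1$ and $s=\gamma/L$, so that $N_n/n+\varepsilon<s<1$. The pair $(a_1,b_1)=(a+L-\gamma,b+\gamma)$ has sample size $n+L$ and $b_1=N_{n+L}$. It is therefore good.

The ratio $\omega/\omega_1=u^{-\gamma}(1-u)^{\gamma-L}$ is decreasing on $(0,s)$. Also,
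$$(a+b)s-b\ge n\varepsilon-1\ge1+\frac1{2\eta}.$$
By Lemma 2.3(b), the hypothesis of Lemma 2.3(a) holds on $(0,s-\eta)$. Thus $r/r_1$ is decreasing there, and Lemma 2.2 gives $\Delta\ge0$ a.e. on $(0,s-\eta)$. Together with (3.1), this makes $(a,b)$ good. The contradiction proves the claim.

Here $\rho=N_n/(n-1)\le N_n/n+1/n$. So Lemma 2.4(a) shows that (3.1) holds with $\eta=\varepsilon/3$ for all large $n$. This proves (1.2).

Dividing (1.2) by $L$ and letting $L\to\infty$ gives $\limsup_kN_k/k\le N_n/n+\varepsilon$ for all large $n$. Hence the upper and lower limits agree. ∎

The limit can be read off from the distribution.

**Theorem 3.2.** *Suppose that $f$ is bounded, or that at least one order statistic is DREX. Then $p$ is the largest $s\in[0,1]$ for which $S^sF^{1-s}$ is log-concave on $\{t:0<S(t)<s\}$.*

*For every lifetime, the following are equivalent: $p=1$; $X$ is IFR; every order statistic is DREX.*

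*Proof.* The derivative of $-\log(S^sF^{1-s})$ is $G_s(S(t))$, where
$$G_s(u)=\frac{(s-u)g(u)}{u(1-u)}.$$
Call $s$ *admissible* if $G_s$ agrees a.e. on $(0,s)$ with a decreasing function. This is the log-concavity condition in the statement.

Let $s>0$ be admissible. Fix $0<\eta<s/2$ and take $b=\lfloor(s-2\eta)n\rfloor$. For large $n$, Lemma 2.3(b) shows that $h=G_s\cdot r/(s-u)$ is a.e. decreasing on $(0,s-\eta)$. So $\Delta\ge0$ a.e. there. Since $\rho\le b/n$, Lemma 2.4(a) covers the rest of $(0,1)$. Thus $N_n\ge b$, and letting $\eta\to0$ gives $p\ge s$.

We next show that $p$ is admissible, and may assume $p>0$. Take $b=N_n$, so that the corresponding function $A=A_n$ is decreasing. Let $u<p$ be a Lebesgue point of $g$, and put $\kappa=(p-u)/(u(1-u))$.

We have $\omega(u-x/n)/\omega(u)\to e^{-\kappa x}$ for each $x\ge0$. By log-concavity of $\omega$, this ratio is at most $e^{-\kappa x/2}$ for all $0\le x<nu$ once $n$ is large. Dominated convergence and the Lebesgue point property give
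$$\frac{nQ(u)}{\omega(u)}\to\frac1\kappa,\qquad\frac n{\omega^2(u)}\int_0^u\omega^2g\to\frac{g(u)}{2\kappa}.$$
Therefore $2A_n(u)/n\to\kappa g(u)=G_p(u)$. Being an a.e. limit of decreasing functions, $G_p$ is a.e. decreasing.

Finally, if $p=1$, then some pair is good and $G_1=g/u$ is a.e. decreasing. This is the IFR property. If $X$ is IFR, then every $h$ is a.e. decreasing by Lemma 2.1. So $N_n=n$ for all $n$, and $p=1$. ∎

Thus either all order statistics are DREX, or a positive limiting proportion of them are not. For example, if $X_{100:n}$ is DREX for infinitely many $n$, then $X$ is IFR and every minimum is DREX. This conclusion is beyond the reach of (1.1), which never lowers the rank $i$.

**Example 3.1.** For $0<\alpha<1$, consider the Marshall–Olkin law [7]
$$S(t)=\frac{\alpha e^{-t}}{1-(1-\alpha)e^{-t}}.$$
Its hazard rate is strictly decreasing, and $g(u)=u(1+cu)$ with $c=(1-\alpha)/\alpha$.

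If $(a-1)/(b+1)\ge c$, then $h$ is decreasing by Lemma 2.1. Otherwise $h$ is strictly increasing near $0$, and the pair is bad by (2.1). Hence
$$N_n=\max\{0,\lfloor\alpha(n+1)\rfloor-1\}.$$
Here $N_n/n<p=\alpha$ for every $n$. So $\varepsilon$ cannot be replaced by $0$ in Theorem 3.1.

We now determine how far $N_n$ can fall below $pn$.

**Theorem 3.3.** *Let $X$ be a lifetime with $0<p<1$, and let $c>1$. Then (1.2) holds with $\varepsilon=c\xi_n$ for all large $n$. In particular,*
$$N_n\ge pn-(1+o(1))\sqrt{p(1-p)\,n\log n}. \tag{3.2}$$
*For every $p\in(0,1)$, equality in (3.2) is attained by a lifetime with bounded support and bounded density.*

*Proof.* Condition (2.3) holds because $p>0$. Apply Lemma 2.4(b) with a constant in $(1,c)$. It shows that (3.1) holds for large $n$ with $\varepsilon=c\xi_n$ and $\eta=n^{-1/2}$. This proves (1.2). Letting $L\to\infty$ gives $p\le N_n/n+c\xi_n$, and (3.2) follows.

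For sharpness, define
$$g(u)=\begin{cases}(p-u)\log^2\dfrac{e^2}{p-u},&0<u<p,\\[4pt] 1,&p\le u<1.\end{cases}$$
This function is bounded, and $1/g$ is integrable. Since $g$ is decreasing on $(0,p)$, the value $p$ is admissible. No $s>p$ is admissible, because $G_s$ jumps upwards at $p$. By Theorem 3.2, the limit of $N_n/n$ is $p$.

Fix $0<c<1$ and take $b=\lfloor n(p-c\xi_n)\rfloor$. By (2.4),
$$\omega(p)Q(p)\ge\omega^2(\rho)\,n^{-(1+c^2)/2+o(1)}.$$
For each $\theta\in(0,1)$, we have $g(v)\le C_\theta(p-v)^{1-\theta}$ on $(0,p)$. Pinsker's inequality then gives, for large $n$,
$$\int_0^p\omega^2g\le C_\theta\,\omega^2(\rho)\int_{\mathbb R}e^{-4(n-1)x^2}(\xi_n+|x|)^{1-\theta}dx=O\big(\omega^2(\rho)\,n^{-1/2}\xi_n^{1-\theta}\big).$$
Since $\theta$ is arbitrary, this is at most $\omega^2(\rho)n^{-1+o(1)}$. As $c<1$, it follows that $\Delta<0$ on a right neighbourhood of $p$ for large $n$. Hence $N_n<b$. Letting $c\uparrow1$ completes the proof. ∎

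The next theorem is the converse to Theorem 3.1. It places no restriction on the initial part of the profile.

**Theorem 3.4.** *Let $(M_n)$ be a profile such that, for some $n_0\ge1$,*
$$M_{n+L}-M_n\le1+L\,\frac{M_n}n\qquad(n\ge n_0,\ L\ge1). \tag{3.3}$$
*Then there is a lifetime with $N_n=M_n$ for every $n$. It can be chosen with bounded support and with a bounded density that is continuous inside the support.*

*Proof.* If $M_n=n$ for all $n$, take the uniform law. Otherwise, increase $n_0$ so that $M_n<n$ for all $n\ge n_0$.

Call a pair $(a,b)$ *wanted* if $b\le M_{a+b-1}$. For each $m$ with $M_m<m$, call $(a_m,b_m)=(m-M_m,M_m+1)$ a *corner*. By (2.2), it suffices to make all wanted pairs good and all corners bad. We use three facts.

1. A wanted pair with $b\ge b_m$ has sample size $n>m$ and $a>a_m$. Indeed, $M_n\ge b>M_m$, and $a\ge n-M_n+1>m-M_m$.

2. For each $m\ge n_0$ there is $c_m>(a_m-1)/(b_m+1)$ such that all wanted pairs with $b\ge b_m$ satisfy $(a-1)/(b+1)\ge c_m$. To see this, write $n=m+L$ with $L\ge1$. By (3.3),
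$$\frac{b+1}{n+1}\le\frac{M_m+2+LM_m/m}{m+1+L}\le\frac{M_m+2+M_m/m}{m+2}<\frac{b_m+1}{m+1}.$$
Now use $(a-1)/(b+1)=(n+1)/(b+1)-1$.

3. There is $C_0$ such that $b\le C_0a$ for all wanted pairs. This follows from $M_n\le1+nM_{n_0}/n_0$ for $n\ge n_0$, together with $M_{n_0}<n_0$.

We start from an IFR law. We destroy the corners with $m\ge n_0$ by changing $g$ near $u=0$, and the remaining corners by changing $g$ near $u=1$.

*Step 1: the starting law.* Let $\mu(x)=(3n_0)^{-x}$, and let $z$ be a large parameter. For $1\le j\le n_0$, put
$$v_j=e^{z\mu'(j)/2},\qquad C_j=v_je^{z(\mu(j)-j\mu'(j))},$$
and define
$$g_0(u)=1+\sum_{j=1}^{n_0}C_j(1-u/v_j)_+ .$$
The function $g_0$ is decreasing, and we take $z$ so large that every $v_j<1/4$. By convexity of $\mu$,
$$C_jv_j^{2b-1}=e^{z(\mu(j)+\mu'(j)(b-j))}\le e^{z\mu(b)},$$
with equality when $j=b$. Hence every pair with $b\le n_0$ satisfies
$$\int_0^1\omega^2g_0\le(n_0+1)e^{z\mu(b)},\qquad\int_{v_b/4}^{v_b/2}\omega^2g_0\ge k_{a,b}\,e^{z\mu(b)}, \tag{3.4}$$
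where $k_{a,b}>0$ does not depend on $z$.

*Step 2: the corners with $m\ge n_0$.* Choose $\delta_m\in(0,1)$ such that
$$\delta_m<\frac1{c_m},\qquad\delta_m<c_m-\frac{a_m-1}{b_m+1},$$
and put $d_m=\delta_m^{1-2b_m}$. We shall choose numbers $\varepsilon_m>0$ successively, subject to
$$\varepsilon_{n_0}<\tfrac14\min_jv_j,\qquad\varepsilon_{m+1}<\varepsilon_m^2,\qquad\varepsilon_m<\min\{\delta_m,1/d_m\}.$$
Let $g_1=g_0$ on $[\varepsilon_{n_0},1]$. On $[\varepsilon_m^2,\varepsilon_m]$, let
$$g_1(u)=\kappa_m\,u\,\ell_m(u),\qquad\ell_m(u)=1+c_mu+d_m(\varepsilon_m-u/\delta_m)_+ .$$
Let $g_1$ be constant on each $[\varepsilon_{m+1},\varepsilon_m^2]$, and choose the constants $\kappa_m$ to make $g_1$ continuous.

Since $d_m\varepsilon_m<1$, the function $g_1$ is increasing on $(0,\varepsilon_{n_0}]$. In particular, $0<g_1\le g_0$. Since $d_m/\delta_m>c_m$, the ratio $g_1/u$ is decreasing on every interval outside the *ramps* $R_m=[\delta_m\varepsilon_m,\varepsilon_m]$. On $R_m$, its logarithmic derivative is at most $c_m$.

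Fix $m$ and a pair $(a,b)$, and drop the subscript $m$ from $c,d,\delta,\varepsilon,\kappa,\ell$. On $(0,\varepsilon^2)$, both $g_1(v)$ and $\kappa v\ell(v)$ are at most $3\kappa\varepsilon^2$. Replacing one by the other changes $\int\omega^2g_1$ by $O(\kappa\varepsilon^{4b})$, whatever the later choices are. Since $4b\ge2b+2$, we obtain, for $u\in R_m$,
$$\frac2\kappa\int_0^u\omega^2g_1=\frac{u^{2b}}b+\frac{2(c-2(a-1))}{2b+1}u^{2b+1}+\frac{d\,\delta^{2b}\varepsilon^{2b+1}}{b(2b+1)}+O(\varepsilon^{2b+2}),$$
$$\frac{g_1\omega Q}\kappa=\frac{u^{2b}}b\Big[1+\Big(c-(a-1)\frac{2b+1}{b+1}\Big)u\Big]+O(\varepsilon^{2b+2}).$$
Subtracting gives, uniformly for $\delta\le x\le1$,
$$\Delta(\varepsilon x)=\frac{\kappa\varepsilon^{2b+1}}{b(2b+1)}\Big[\delta^{2(b-b_m)+1}-\Big(c-\frac{a-1}{b+1}\Big)x^{2b+1}+O(\varepsilon)\Big]. \tag{3.5}$$
The implied constant depends only on $a,b,c,d,\delta$.

For the corner $(a_m,b_m)$ and $x=1$, the main term in brackets is negative. For $b<b_m$, it is at least $1/\delta-c>0$. Only finitely many pairs have both $b<b_m$ and $(a-1)/(b+1)<c_m$. We can therefore choose $\varepsilon_m$ so small that all these pairs have $\Delta>0$ on $R_m$, while the corner has $\Delta(\varepsilon_m)<0$.

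The value $g_1(\varepsilon_m)$ is at least $1$ if $m=n_0$. For $m>n_0$ it equals $g_1(\varepsilon_{m-1}^2)$, which is fixed before $\varepsilon_m$ is chosen. So we can also arrange
$$\int_{\varepsilon_{m+1}}^{\varepsilon_m}\frac{du}{g_1}\le\frac{2\varepsilon_m(1+\log(1/\varepsilon_m))}{g_1(\varepsilon_m)}\le2^{-m}.$$
Thus $1/g_1$ is integrable.

Now take any wanted pair, and let $E$ be the union of the ramps with $(a-1)/(b+1)<c_m$. By fact 2, we have $b<b_m$ for each of these ramps. So $\Delta>0$ on $E$. By Lemma 2.1, $h$ is decreasing on every interval outside $E$.

Let $u\notin E$. If $E\cap(0,u)$ is empty, then $\Delta(u)\ge0$ by (2.1). Otherwise this set has a largest point $u_0$, and $\Delta(u)\ge\Delta(u_0)>0$. Hence all wanted pairs are good for $g_1$.

*Step 3: the corners with $m<n_0$.* Write $\mu_m=\mu(b_m)$. Choose continuous functions $\sigma_m\ge0$ with pairwise disjoint supports such that
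$$\max\sigma_m=e^{z(3a_m-1)\mu_m},\qquad\int\sigma_m\le1,\qquad\tfrac12e^{-3z\mu_m}\le1-u\le e^{-3z\mu_m}\ \text{ on }\operatorname{supp}\sigma_m .$$
Put $g=g_1+\sum_m\sigma_m$. For large $z$, these supports lie in $(3/4,1)$, where $g_1=1$.

The corners from Step 2 remain bad. Outside the new supports, $\Delta$ can only have increased. On the support of $\sigma_m$,
$$g\omega Q\le2\exp\{z\mu_m(2-3(a-a_m))\}. \tag{3.6}$$
We check the wanted pairs there in two cases.

If $a>a_m$, then $3(a-a_m)-2\ge a-a_m\ge a/n_0$. So (3.6) is at most $2e^{-z\mu_ma/n_0}$. By fact 3,
$$2\int_{1/4}^{3/4}\omega^2g\ge16^{-(a+b)}\ge16^{-(1+C_0)a}.$$
Hence $\Delta\ge0$ for all such pairs simultaneously, once $e^{z\mu_m/n_0}\ge2\cdot16^{1+C_0}$.

If $a\le a_m$, then $b<b_m$ by fact 1, and there are finitely many such pairs. For them, (3.6) is at most $2e^{z\mu_m(3a_m-1)}$. Since $g=g_0$ on $[v_b/4,v_b/2]$, (3.4) gives
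$$\int_0^u\omega^2g\ge k_{a,b}\,e^{3n_0z\mu_m}.$$
Again $\Delta\ge0$ for large $z$.

Finally, consider the corner $(a_m,b_m)$ at a point $u$ where $\sigma_m$ is maximal. There $g\omega Q\ge ke^{2z\mu_m}$, with $k>0$ independent of $z$. By (3.4),
$$\int_0^u\omega^2g\le(n_0+1)e^{z\mu_m}+n_0.$$
Thus $\Delta<0$ near $u$ for large $z$, and the corner is bad.

The requirements on $z$ do not depend on the choices in Step 2. We may therefore fix $z$ first and then carry out Steps 2 and 3. The resulting $g$ is positive, bounded and continuous, and $1/g$ is integrable. ∎

It follows that (1.1) cannot be improved by any rule with finitely many DREX assumptions.

**Corollary 3.1.** *Let $\mathcal P$ be a finite set of pairs. There is a lifetime whose DREX order statistics are exactly those obtained from $\mathcal P$ by repeated use of (1.1). Also, every finite word in $\{0,1\}$ is the beginning of the increment sequence $(N_n-N_{n-1})$ of some lifetime.*

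*Proof.* By (2.2), the order statistics generated by $\mathcal P$ correspond to the profile
$$M_n=\max\Big\{0,\ \max_{(a,b)\in\mathcal P}\min(b,n+1-a)\Big\}.$$
This profile is eventually constant, so it satisfies (3.3). The same is true of a finite word continued by zeros. ∎

Although every word can occur at the beginning, not every word can recur. The criterion below is a one-sided version of the balance condition for Sturmian sequences [9].

**Corollary 3.2.** *Fix $0\le p<1$.*

*(a) A finite word in $\{0,1\}$ occurs infinitely often in the increment sequence of some lifetime with limit $p$ if and only if, for every $L$, each block of $L$ consecutive letters of the word contains at most $1+pL$ ones.*

*(b) For every sequence $\beta_n\to0$, some lifetime with limit $p$ satisfies $N_n/n\ge p+\beta_n$ for all large $n$.*

*Proof.* Necessity in (a) follows from Theorem 3.1. We prove sufficiency and (b) together, using the word $0$ if only (b) is required.

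Let the word have partial sums $W_0=0,W_1,\dots,W_l$. Choose $1>p_1>p_2>\cdots$ with $p_k\to p$. For a given $k$, put
$$x_j=\max_{j\le i\le l}\{W_i-p_k(i-j)\}.$$
The hypothesis gives $\lfloor x_j\rfloor=W_j$. The relation $x_j=\max(W_j,x_{j+1}-p_k)$ gives $0\le x_{j+1}-x_j\le p_k$.

We construct a real sequence $(\nu_n)$ and set $M_n=\lfloor\nu_n\rfloor$. Begin with $\nu_n=n$ for a long initial segment. Stage $k$ then uses increments in $[0,p_k]$ and has three parts:

- In at most $\lceil1/p_k\rceil$ steps, make the fractional part of $\nu_n$ equal to $x_0$.
- Copy the increments of $(x_j)$, which produces the word in $(M_n)$.
- Take a long run of increments equal to $p_k$.

During stage $k$, the quantity $\nu_n-p_kn$ falls by at most $\lceil1/p_k\rceil+l$. During its final run, $\nu_n-p_{k+1}n$ can be made as large as we wish. With sufficiently long runs, we therefore have
$$\nu_n\ge p_kn+1\qquad\text{and}\qquad\beta_n\le p_k-p$$
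throughout stage $k$. For $n$ in that stage, $M_n/n\ge p_k$ and $M_{n+L}-M_n\le1+p_kL$. Hence (3.3) holds and $M_n/n\to p$. Theorem 3.4 now applies. ∎

**Remark 3.1.** Theorems 3.1 and 3.4 do not give an exact list of all profiles. Example 3.1 shows that (3.3) is not necessary. The profile with $M_n=n-1$ for $n\ge1$ satisfies the conclusion of Theorem 3.1, but Theorem 3.2 excludes it.

## 4 Results on Past Extropy

Let $\widetilde N_n$ be the number of IPEX variables among $X_{1:n},\dots,X_{n:n}$, with $\widetilde N_0=0$. Kayid [4, Theorem 4.3] showed that minima inherit IPEX from $X$. The full pattern is described by the following theorem.

**Theorem 4.1.** *For every lifetime, $(\widetilde N_n)$ is a profile, and the IPEX order statistics in a sample of size $n$ are the $\widetilde N_n$ smallest. Theorems 3.1–3.4 and Corollary 3.2 hold with $\widetilde N_n$ in place of $N_n$ and IPEX in place of DREX. In Theorem 3.2, $S$ and $F$ are interchanged, and IFR is replaced by decreasing reversed hazard rate.*

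*Proof.* Put $\widetilde g(u)=f(F^{-1}(u))$, and let the pair $(a,b)$ now stand for $X_{b:n}$. Its distribution function is $Q(F(t))/Q(1)$. Hence
$$\widetilde{\mathfrak J}(X_{b:n};t)=-\tfrac12\widetilde A(F(t)),$$
where $\widetilde A$ is $A$ with $g$ replaced by $\widetilde g$. Thus $X_{b:n}$ is IPEX if and only if the pair is good for $\widetilde g$.

The general assertions in Sections 2 and 3 use only that $g$ is positive a.e. and integrable, and that $1/g$ is locally integrable on $(0,1)$. All three properties hold for $\widetilde g$.

The lifetimes constructed in Theorems 3.3 and 3.4 have a bounded support $[0,T]$. For such an $X$, the function $\widetilde g$ of $T-X$ equals the function $g$ of $X$. Reflection therefore supplies the required examples. ∎

## 5 Conclusion

For lifetimes with a square integrable density that is positive on an interval, Kayid's three rules are complete as long as only finitely many order statistics are assumed to be DREX. Infinitely many assumptions force more. The proportion of DREX order statistics converges, and it tends to one only in the IFR case. When the limit $p$ lies in $(0,1)$, the count falls below $pn$ by at most $(1+o(1))\sqrt{p(1-p)n\log n}$, and this bound is attained.

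Two questions remain open. The first is to decide which profiles between the conditions of Theorems 3.1 and 3.4 occur. The second is to describe the corresponding patterns for the $k$-record values considered in [4].

## References

1. M. Asadi and N. Ebrahimi, Residual entropy and its characterizations in terms of hazard function and mean residual life function. *Statist. Probab. Lett.* 49 (2000), 263–269.
2. R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.
3. O. Kamari and F. Buono, On extropy of past lifetime distribution. arXiv:2009.02056 (2020).
4. M. Kayid, Further results involving residual and past extropy with their applications. arXiv:2406.14985 (2024).
5. A. S. Krishnan, S. M. Sunoj and P. G. Sankaran, Some reliability properties of extropy and its related measures using quantile function. *Statistica* 80, no. 4 (2020).
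6. F. Lad, G. Sanfilippo and G. Agrò, Extropy: complementary dual of entropy. *Statist. Sci.* 30 (2015), 40–58.
7. A. W. Marshall and I. Olkin, A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. *Biometrika* 84 (1997), 641–652.
8. N. Misra and J. Francis, Relative ageing of $(n-k+1)$-out-of-$n$ systems. *Statist. Probab. Lett.* 106 (2015), 272–280.
9. M. Morse and G. A. Hedlund, Symbolic dynamics II. Sturmian trajectories. *Amer. J. Math.* 62 (1940), 1–42.
10. H. N. Nagaraja, Some reliability properties of order statistics. *Comm. Statist. Theory Methods* 19 (1990), 307–316.
11. G. Qiu and K. Jia, The residual extropy of order statistics. *Statist. Probab. Lett.* 133 (2018), 15–22.
12. K. Takahasi, A note on hazard rates of order statistics. *Comm. Statist. Theory Methods* 17 (1988), 4133–4136.
13. A. Toomaj, M. Hashempour and N. Balakrishnan, Extropy: characterizations and dynamic versions. *J. Appl. Probab.* 60 (2023), 1333–1351.
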